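\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of strong convergence for Tikhonov regularized inertial
primal-dual dynamics with Hessian-driven damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the inertial primal-dual system of Sun, He and Long for
convex-concave bilinear saddle point problems. Their main theorem gives
convergence to the minimal norm saddle point, with rates for the regularized gap
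and for the distance to the Tikhonov path. We give a short, self-contained proof.
To estimate the trajectory at time $T$, we compare its whole past with the single
point that the Tikhonov path reaches at time $T$. The path is never
differentiated, and the energy inequality has only one error term. The argument
also improves the rates, and it replaces the four conditions on the parameters by
one weaker condition.
\end{abstract}

\noindent\textbf{AMS classification.} 34D05; 37N40; 90C25.

\section{Introduction}

Second-order dynamical systems are a standard tool for understanding accelerated
optimization methods. For the minimization of a smooth convex function $f$, two
additions to the basic inertial model have received much attention. The first is
Hessian-driven damping \cite{AABR,APR}, which reduces oscillations. The second is
a vanishing Tikhonov term, which steers the trajectory to the solution of minimal
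norm. Bo\c{t} et al.\ \cite{BCL} combine the two in the system
\[
\ddot x(t)+\frac{\alpha}{t}\dot x(t)+\gamma\nabla^2f(x(t))\dot x(t)
+\nabla f(x(t))+\epsilon(t)x(t)=0 .
\]
For more slowly vanishing viscous damping and $\gamma=0$, Attouch et al.\
\cite{ABCR} and L\'aszl\'o \cite{Laszlo} obtain strong convergence together with
rates. Their energy functions are centred on the Tikhonov path, that is, on the
moving solution of the regularized problem.

Sun, He and Long \cite{SHL} carry this approach over to the problem
\begin{equation}\label{PD}
\min_{x\in\R^n}\max_{y\in\R^m}\ \cL(x,y):=f(x)+\ip{Kx}{y}-g(y),
\end{equation}
where $f$ and $g$ are convex and of class $C^2$, $K$ is linear, and the set
$\Omega$ of saddle points is nonempty. With
\[
\epsilon(t):=\frac{c}{t^p},\qquad
\cL_t(x,y):=\cL(x,y)+\frac{\epsilon(t)}2\big(\|x\|^2-\|y\|^2\big),
\]
their system is
\begin{equation}\label{dyn}
\begin{cases}
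\ddot x+\dfrac{\alpha}{t^q}\dot x
+\gamma\dfrac{d}{dt}\nabla_x\cL_t(x,y+\theta\dot y)
+t^s\nabla_x\cL_t(x,y+\theta\dot y)=0,\\[2ex]
\ddot y+\dfrac{\alpha}{t^q}\dot y
-\gamma\dfrac{d}{dt}\nabla_y\cL_t(x+\theta\dot x,y)
-t^s\nabla_y\cL_t(x+\theta\dot x,y)=0.
\end{cases}
\end{equation}
Here and below, $\alpha>1$, $0<q<1$, $\gamma,s,c,p>0$,
$t\ge t_0>(\gamma q)^{1/(s+1)}$, and
\[
\theta(t):=\frac{t^{2q+s}-2\gamma qt^{2q-1}+\gamma t^q}
{(\alpha-1)(t^{q+s}-\gamma qt^{q-1})}.
\]
Let $(x_t,y_t)$ be the saddle point of $\cL_t$. Their main result
\cite[Theorem 4.2]{SHL} assumes that
\begin{equation}\label{oldhyp}
0<p<1,\qquad p<2q+s,\qquad 4q+s+p<2,\qquad 3q+s-p<1 .
\end{equation}
It states that every global solution of \eqref{dyn} converges to
$\mathrm{Proj}_\Omega0$ and satisfies
\begin{equation}\label{oldrates}
\begin{aligned}
\cL_t(x(t),y_t)-\cL_t(x_t,y(t))&=\cO\big(t^{-\nu}\big),\\
\|x(t)-x_t\|+\|y(t)-y_t\|&=\cO\big(t^{-(\nu-2q-s)/2}\big),
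\end{aligned}
\qquad
\nu:=\begin{cases}2-2q-p&\text{if }q+2p\ge1,\\ 1-q+p&\text{if }q+2p<1.\end{cases}
\end{equation}
The proof differentiates an energy centred at $(x_t,y_t)$. It therefore needs the
differentiability of the path and a bound on its speed, and it has to absorb four
groups of cross terms containing $(\dot x_t,\dot y_t)$.

Several related systems have been studied since. Zhang and Zhang \cite{ZZ} allow
general coefficients, with an extrapolation parameter that is linear in $t$. Li
and Xiao \cite{LX1,LX2} treat the critical regularization $c/t^2$ for other
primal-dual systems; see also \cite{Ball} for unconstrained minimization. In
\cite{LX2} the energy is centred at the minimal norm solution itself, and
convergence follows from a cluster point argument. This avoids the path, but it
does not give estimates of the form \eqref{oldrates}. We know of no other proof of
\cite[Theorem 4.2]{SHL} than the original one.

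Our starting point is that, for a fixed $T$,
\[
\cL_t(x,y)=\cL_T(x,y)+\frac{\epsilon(t)-\epsilon(T)}2\big(\|x\|^2-\|y\|^2\big).
\]
On $[t_0,T]$, the system \eqref{dyn} is thus a regularized system for the
\emph{fixed} function $\cL_T$, with a Tikhonov parameter that decreases to zero
at time $T$. So we can use an energy with the fixed centre $(x_T,y_T)$. The energy
we take is the one from \cite[Theorem 3.1]{SHL}, used there for rapidly vanishing
regularization, with $\cL_T$ in place of $\cL$. Freezing the regularization
parameter at a terminal time is also an older device, known from continuous
regularization methods for monotone equations; see, e.g., \cite{AR}. What we add
is that the two together suffice. More precisely:
\begin{itemize}
\item[(i)] We prove \cite[Theorem 4.2]{SHL} in full, from one energy inequality
and a comparison with an affine function of $t$. No regularity of the path and no
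estimate involving $\|K\|$ is used.
\item[(ii)] The proof gives convergence whenever $0<p<q+s+1$. Under
\eqref{oldhyp}, it gives the gap exponent $1-q+p$ in both cases of
\eqref{oldrates}, and the strictly larger distance exponent $(1-q)/2$.
\item[(iii)] The same inequality yields the other two convergence results of
\cite{SHL}, Theorem 3.1 and Corollary 4.3, in a few lines each.
\end{itemize}

Section 2 writes \eqref{dyn} as one equation and proves the facts about the path
that we need. Section 3 contains the energy inequality and the fast rates for the
values. Section 4 proves the main theorem.

\section{Preliminaries}

We work in $\R^n\times\R^m$ with the Euclidean norm. For $u=(u_1,u_2)$, put
\[
\Phi(u):=f(u_1)+g(u_2),\qquad Su:=(K^*u_2,-Ku_1).
\]
Then $\Phi$ is convex and $\ip{Su}{u}=0$. For $\mu\ge0$, define the gap function
\begin{align*}
\Gamma_\mu(u,w)&:=\cL(u_1,w_2)-\cL(w_1,u_2)+\frac\mu2\big(\|u\|^2-\|w\|^2\big)\\
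&\phantom{:}=\Phi(u)-\Phi(w)+\ip{Sw}{u}+\frac\mu2\big(\|u\|^2-\|w\|^2\big).
\end{align*}
Note that $\Gamma_\mu(u,w)=-\Gamma_\mu(w,u)$ and
$\Gamma_{\epsilon(t)}(u,w)=\cL_t(u_1,w_2)-\cL_t(w_1,u_2)$.

A point $w$ lies in $\Omega$ if and only if $\Gamma_0(u,w)\ge0$ for all $u$. Since
$\Gamma_0(u,\cdot)$ is concave and continuous, $\Omega$ is closed and convex. We
write $\bar z:=\mathrm{Proj}_\Omega0$ for its element of minimal norm. The function
$\cL_t$ is strongly convex-concave, so it has a unique saddle point
$z_t=(x_t,y_t)$. The $\epsilon(t)$-strongly convex function
$\Gamma_{\epsilon(t)}(\cdot,z_t)$ attains its minimum value $0$ at $z_t$, whence
\begin{equation}\label{growth}
\Gamma_{\epsilon(t)}(u,z_t)\ge\frac{\epsilon(t)}2\|u-z_t\|^2\qquad\text{for all }u.
\end{equation}
The next property is classical.

\begin{lemma}\label{path}
One has $\|z_t\|\le\|\bar z\|$ for all $t\ge t_0$, and $z_t\to\bar z$ as
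$t\to+\infty$.
\end{lemma}

\begin{proof}
The bound follows from
\[
0\le\Gamma_{\epsilon(t)}(\bar z,z_t)+\Gamma_0(z_t,\bar z)
=\frac{\epsilon(t)}2\big(\|\bar z\|^2-\|z_t\|^2\big).
\]
Let $w$ be a cluster point of $z_t$ as $t\to+\infty$. Passing to the limit in
\eqref{growth} gives $\Gamma_0(\cdot,w)\ge0$. Thus $w\in\Omega$ and
$\|w\|\le\|\bar z\|$, so $w=\bar z$.
\end{proof}

A global solution of \eqref{dyn} is a $C^2$ curve $z=(x,y)$ that satisfies it on
$[t_0,+\infty)$. In the notation above, \eqref{dyn} reads
\begin{equation}\label{one}
\ddot z+\frac{\alpha}{t^q}\dot z+\gamma\dot G+t^sG=0,\qquad
G:=\nabla\Phi(z)+\epsilon z+S(z+\theta\dot z),
\end{equation}
because $G=\big(\nabla_x\cL_t(x,y+\theta\dot y),-\nabla_y\cL_t(x+\theta\dot x,y)\big)$.
We shall use the abbreviations
\[
a:=\alpha-1,\qquad b(t):=t^{q+s}-\gamma qt^{q-1},\qquad h(t):=1-qt^{q-1},\qquad
A(t):=t^q\big(b(t)+\gamma h(t)\big).
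\]
The definition of $\theta$ says exactly that $A=ab\theta$. Finally, set
\[
r:=\max\{q,\ p-q-s\},\qquad \sigma:=r+q+s-p=\max\{2q+s-p,\ 0\}.
\]
Under \eqref{oldhyp} one simply has $r=q$.

\section{Energy estimate and fast convergence of the values}

Let $z$ be a global solution. Fix $\mu\ge0$ and a point $w$ such that
\begin{equation}\label{adm}
\Gamma_\mu(\cdot,w)\ge0 .
\end{equation}
The two choices that we need are $\mu=0$, $w\in\Omega$, and $\mu=\epsilon(T)$,
$w=z_T$. Put
\[
\psi_t(u):=\Gamma_\mu(u,w)+\frac{\epsilon(t)-\mu}2\|u\|^2,\qquad
P(t):=\psi_t(z(t)).
\]
Then $P(t)\ge0$ as long as $\epsilon(t)\ge\mu$. With $e:=z-w$ and
$v:=t^q(\dot z+\gamma G)$, the energy function is
\begin{equation}\label{energy}
\cE:=AP+Q,\qquad Q:=\frac12\|ae+v\|^2+\frac{ah}2\|e\|^2 .
\end{equation}

\begin{lemma}\label{key}
Suppose that $0<p<s+2$. There exist $t_1\ge\max\{1,t_0\}$ and $\kappa>0$,
independent of $z$, $\mu$ and $w$, such that
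\begin{gather}
\cE\ge\kappa\big(t^{2q+s}P+\|e\|^2+\|v\|^2\big),\label{lower}\\
\dot\cE+\kappa\big(t^{-r}\cE+t^q\|\dot z\|^2+t^{2q+s}\|G\|^2\big)
\le\frac a2\,t^{q+s}\big(\epsilon(t)-\mu\big)\|w\|^2\label{decay}
\end{gather}
for all $t\ge t_1$ with $\epsilon(t)\ge\mu$.
\end{lemma}

\begin{proof}
As $t\to+\infty$, since $q<1$ and $p<s+2$,
\begin{equation}\label{asy}
h\to1,\qquad b\sim t^{q+s},\qquad A\sim t^{2q+s},\qquad
\dot A=o(b),\qquad \dot h=o(b\epsilon).
\end{equation}
We consider only large $t$, so that $h$, $b$ and $\theta$ are positive.

By \eqref{one}, $\frac{d}{dt}(ae+v)=-h\dot z-bG$. Using
$t^q(b+\gamma h)=ab\theta$, we get
\begin{equation}\label{dQ}
\begin{aligned}
\dot Q&=-\ip{ae+t^q\dot z+\gamma t^qG}{h\dot z+bG}+ah\ip{e}{\dot z}
+\frac{a\dot h}2\|e\|^2\\
&=-ab\ip{G}{e+\theta\dot z}-t^qh\|\dot z\|^2-\gamma t^qb\|G\|^2
+\frac{a\dot h}2\|e\|^2 .
\end{aligned}
\end{equation}
Now $G=\nabla\psi_t(z)+S(e+\theta\dot z)$, and the second summand is orthogonal to
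$e+\theta\dot z$. Moreover, $\psi_t$ is $\epsilon(t)$-strongly convex and is
nonincreasing in $t$. Hence
\[
\ip{G}{e+\theta\dot z}
=\ip{\nabla\psi_t(z)}{e}+\theta\ip{\nabla\psi_t(z)}{\dot z}
\ge P-\psi_t(w)+\frac\epsilon2\|e\|^2+\theta\dot P .
\]
We insert this in \eqref{dQ} and add $\frac{d}{dt}(AP)$. The terms in $\dot P$
cancel, and $\psi_t(w)=\frac12(\epsilon-\mu)\|w\|^2$. This leaves
\begin{equation}\label{master}
\dot\cE+D\le\frac{ab}2(\epsilon-\mu)\|w\|^2,
\end{equation}
where
\[
D:=(ab-\dot A)P+\frac a2(b\epsilon-\dot h)\|e\|^2+t^qh\|\dot z\|^2
+\gamma t^qb\|G\|^2 .
\]

It remains to compare $\cE$ and $D$. Write $X\asymp Y$ if each side is at most a
constant times the other, with constants depending only on
$\alpha,\gamma,c,p,q,s$. For $\frac12\le h\le1$, the form $Q$ is uniformly positive
definite in $(e,v)$. So \eqref{asy} and $P\ge0$ give a time $t_1\ge\max\{1,t_0\}$,
independent of $z,\mu,w$, after which
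\begin{align*}
\cE&\asymp t^{2q+s}P+\|e\|^2+\|v\|^2,\\
D&\asymp t^{q+s}P+t^{q+s-p}\|e\|^2+t^q\|\dot z\|^2+t^{2q+s}\|G\|^2 .
\end{align*}
The first line gives \eqref{lower}. Since $t^{-r}=\min\{t^{-q},t^{q+s-p}\}$ and
$t^{-q}\|v\|^2\le2t^q(\|\dot z\|^2+\gamma^2\|G\|^2)$, a termwise comparison shows
that $t^{-r}\cE$ is at most a constant times $D$. As $b\le t^{q+s}$, \eqref{master}
gives \eqref{decay} for small enough $\kappa$.
\end{proof}

A first consequence is \cite[Theorem 3.1]{SHL}. It is not needed in Section 4.

\begin{theorem}\label{fast}
Let $z=(x,y)$ be a global solution of \eqref{dyn}, let $(x^*,y^*)\in\Omega$, and
suppose that $q+s+1<p<s+2$. Then $z$ is bounded,
\[
\cL(x(t),y^*)-\cL(x^*,y(t))=\cO\big(t^{-2q-s}\big),\qquad
\|\dot z(t)+\gamma G(t)\|=\cO\big(t^{-q}\big),
\]
and
\[
\int_{t_0}^{+\infty}\big(t^q\|\dot z(t)\|^2+t^{2q+s}\|G(t)\|^2\big)\,dt<+\infty .
\]
\end{theorem}

\begin{proof}
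Take $\mu=0$ and $w=(x^*,y^*)$. The right side of \eqref{decay} is a multiple of
$t^{q+s-p}$, so it is integrable. Since $\cE\ge0$, integration shows that $\cE$ is
bounded and that the stated integral is finite. The remaining claims follow from
\eqref{lower} and $0\le\Gamma_0(z(t),w)\le P(t)$.
\end{proof}

\section{Strong convergence to the minimal norm saddle point}

We now apply Lemma \ref{key} with $\mu=\epsilon(T)$. The right side of
\eqref{decay} then vanishes at $t=T$, and this is what produces the rates.

\begin{theorem}\label{main}
Let $z=(x,y)$ be a global solution of \eqref{dyn}, and suppose that $0<p<q+s+1$,
so that $r<1$. Then $z(t)\to\mathrm{Proj}_\Omega0$ as $t\to+\infty$, and
\[
\cL_t(x(t),y_t)-\cL_t(x_t,y(t))=\cO\big(t^{-(1+p+q-2r)}\big),\qquad
\|z(t)-z_t\|=\cO\big(t^{-(1-r)/2}\big).
\]
\end{theorem}

\begin{proof}
Lemma \ref{key} applies, because $q+s+1<s+2$. Fix $T\ge t_1$, and let $\cE_T$ be
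the energy \eqref{energy} for $\mu=\epsilon(T)$ and $w=z_T$. Condition \eqref{adm}
holds by \eqref{growth}. For $t\in[t_1,T]$, since $\sigma\ge0$,
\[
0\le t^{q+s}\big(\epsilon(t)-\epsilon(T)\big)
=c\,t^{\sigma-r}\big(1-(t/T)^p\big)
\le c\max\{1,p\}\,t^{-r}\,T^{\sigma-1}(T-t).
\]
As $\|z_T\|\le\|\bar z\|$, inequality \eqref{decay} gives
\[
\dot\cE_T(t)\le-\kappa t^{-r}\big(\cE_T(t)-B\,(T-t)\big)
\quad\text{on }[t_1,T],\qquad B:=C\,T^{\sigma-1},
\]
where $C\ge0$ does not depend on $T$. The function
$U(t):=\cE_T(t)-B\,(T-t+T^r/\kappa)$ therefore satisfies
\[
\dot U\le-\kappa t^{-r}U-B\,(T/t)^r+B\le-\kappa t^{-r}U .
\]
Integrating this linear inequality over $[t_1,T]$ and using
$U(t_1)\le\cE_T(t_1)$, we obtain
\[
\cE_T(T)\le\frac C\kappa\,T^{\sigma+r-1}
+\cE_T(t_1)\exp\Big(-\kappa\,\frac{T^{1-r}-t_1^{1-r}}{1-r}\Big).
\]
The number $\cE_T(t_1)$ is a continuous function of the pair $(\epsilon(T),z_T)$,
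which stays in a compact set. It is thus bounded in $T$, and
\begin{equation}\label{final}
\cE_T(T)=\cO\big(T^{\sigma+r-1}\big).
\end{equation}

At $t=T$ we have $P(T)=\Gamma_{\epsilon(T)}(z(T),z_T)$ and $e(T)=z(T)-z_T$. By
\eqref{lower} and \eqref{final}, $P(T)=\cO(T^{2r-q-p-1})$, which is the first
estimate. By \eqref{lower} and \eqref{growth},
\[
\cE_T(T)\ge\kappa\Big(\frac c2\,T^{2q+s-p}+1\Big)\|e(T)\|^2
\ge\kappa\min\Big\{\frac c2,1\Big\}\,T^\sigma\|e(T)\|^2 ,
\]
so \eqref{final} gives the second. Finally, $z_T\to\bar z$ by Lemma \ref{path},
and hence $z(T)\to\bar z$.
\end{proof}

Theorem \ref{main} contains \cite[Theorem 4.2]{SHL}.

\begin{corollary}\label{source}
Suppose that $0<p<2q+s$, which is the case under \eqref{oldhyp}. Then every global
solution of \eqref{dyn} converges to $\mathrm{Proj}_\Omega0$ and satisfies
\[
\cL_t(x(t),y_t)-\cL_t(x_t,y(t))=\cO\big(t^{-(1-q+p)}\big),\qquad
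\|x(t)-x_t\|+\|y(t)-y_t\|=\cO\big(t^{-(1-q)/2}\big).
\]
In particular, \eqref{oldrates} holds.
\end{corollary}

\begin{proof}
Here $p<q+s+1$ and $r=q$, so Theorem \ref{main} gives the convergence and both
estimates. They imply \eqref{oldrates}, because
$\nu=\min\{2-2q-p,\,1-q+p\}\le1-q+p$, and therefore
$\nu-2q-s\le(1-q)-(2q+s-p)<1-q$.
\end{proof}

For the unregularized gap, \cite[Corollary 4.3]{SHL} gives the bound
$\cO(t^{-(\nu-2q-s)/2}+t^{-p})$ under \eqref{oldhyp}. Lemma \ref{key} shows that the
first term can be dropped.

\begin{corollary}\label{plain}
Under the hypotheses of Theorem \ref{main}, for every $(x^*,y^*)\in\Omega$,
\[
\cL(x(t),y^*)-\cL(x^*,y(t))=\cO\big(t^{-\min\{p,\,2q+s\}}\big).
\]
\end{corollary}

\begin{proof}
Take $\mu=0$ and $w=(x^*,y^*)$. On $[t_1,T]$, \eqref{decay} gives
$\dot\cE\le-\kappa t^{-r}(\cE-CT^\sigma)$, with $C\ge0$ independent of $T$. Hence
$\cE(T)\le\cE(t_1)+CT^\sigma$. By \eqref{lower},
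$0\le\Gamma_0(z(T),w)\le P(T)=\cO(T^{\sigma-2q-s})$, as claimed.
\end{proof}

\begin{remark}
In \cite[Lemma 4.1]{SHL}, the motion of the centre creates, among others, the terms
$\ip{K(x-x_t)}{\dot y_t}$ and $\ip{K^*(y-y_t)}{\dot x_t}$. Their estimation by
Young's inequality is the origin of the exponent $2-2q-p$, of the condition
$4q+s+p<2$, and of the two cases in \eqref{oldrates}. With a fixed centre these
terms do not arise.
\end{remark}

\begin{remark}
The number $q+s+1$ in Theorem \ref{main} cannot be increased. Let $q+s+1<p<s+2$ and
$f=0$, $g=0$, $K=0$. Then \eqref{dyn} is linear, every point is a saddle point, and
$\bar z=0$. Take $\mu=0$, $\|w\|=1$, $\tau\ge t_1$, and the solution with
$z(\tau)=w$ and $v(\tau)=0$. Then $\cE(\tau)=\frac12A(\tau)\epsilon(\tau)$, and
Lemma \ref{key} gives $\sup_{t\ge\tau}\|z(t)-w\|^2=\cO(\tau^{q+s+1-p})$. For large
$\tau$, this solution does not converge to $0$.
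\end{remark}

\section{Conclusion}

All the convergence results of \cite{SHL} for the system \eqref{dyn} follow from
the single inequality \eqref{decay}. Centring it at a saddle point of \eqref{PD}
gives the rates for the unregularized gap. Centring it at the terminal Tikhonov
point gives the main theorem, with better rates and for all $0<p<q+s+1$. We have
not treated the endpoint $p=q+s+1$, and we do not claim that the rates are optimal.
Since the argument does not use the increments of the Tikhonov path, it may also be
useful for discretizations of \eqref{dyn}.

\begin{thebibliography}{99}

\bibitem{AABR}
F. Alvarez, H. Attouch, J. Bolte and P. Redont, A second-order gradient-like
dissipative dynamical system with Hessian-driven damping. Application to
optimization and mechanics, \emph{J. Math. Pures Appl.} 81 (2002), 747--779.

\bibitem{APR}
H. Attouch, J. Peypouquet and P. Redont, Fast convex optimization via inertial
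dynamics with Hessian driven damping, \emph{J. Differential Equations} 261 (2016),
5734--5783.

\bibitem{BCL}
R. I. Bo\c{t}, E. R. Csetnek and S. C. L\'aszl\'o, Tikhonov regularization of a
second order dynamical system with Hessian driven damping, \emph{Math. Program.}
189 (2021), 151--186.

\bibitem{ABCR}
H. Attouch, A. Balhag, Z. Chbani and H. Riahi, Damped inertial dynamics with
vanishing Tikhonov regularization: strong asymptotic convergence towards the
minimum norm solution, \emph{J. Differential Equations} 311 (2022), 29--58.

\bibitem{Laszlo}
S. C. L\'aszl\'o, On the strong convergence of the trajectories of a Tikhonov
regularized second order dynamical system with asymptotically vanishing damping,
\emph{J. Differential Equations} 362 (2023), 355--381.

\bibitem{SHL}
X. Sun, L. He and X.-J. Long, Inertial primal-dual dynamics with Hessian-driven
damping and Tikhonov regularization for convex-concave bilinear saddle point
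problems, arXiv:2412.05931 (2024).

\bibitem{ZZ}
B. Zhang and X. Zhang, Convergence analysis of Hessian-damped Tikhonov regularized
dynamics with oscillation control for convex-concave bilinear saddle point
problems, arXiv:2605.12223 (2026).

\bibitem{LX1}
H.-L. Li and Y.-B. Xiao, Fast rates and strong convergence of Tikhonov-regularized
mixed-order primal-dual dynamics for linearly constrained optimization without
eventual ball conditions, arXiv:2609.06420 (2026).

\bibitem{LX2}
H.-L. Li and Y.-B. Xiao, Tikhonov-regularized dynamics and inexact algorithms for
nonlinear saddle-point problems, arXiv:2610.39133 (2026).

\bibitem{Ball}
\emph{Strong convergence without an eventual ball condition: inertial Tikhonov
dynamics and a proximal-gradient algorithm}, preprint, arXiv:2612.10930 (2026).

\bibitem{AR}
Y. Alber and I. Ryazantseva, \emph{Nonlinear Ill-posed Problems of Monotone Type},
Springer, Dordrecht, 2006.

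\end{thebibliography}

\end{document}
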